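# A direct proof of strong convergence of a viscosity method for relaxed cocoercive variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Kang, Su and Shang proved that a viscosity iteration in a real Hilbert space converges strongly to a common solution, assumed to exist, of a fixed point problem for a strict pseudocontraction and a variational inequality for an $L$-Lipschitz, relaxed $(\mu,\nu)$-cocoercive mapping. Their step sizes lie in $[t,\,2(\nu-\mu L^2)/L^2]$ for some $t>0$. We give a short, self-contained proof of their theorem on this whole interval, under weaker conditions on the control sequences. The proof shows that the averaged projection step reduces the distance to the solution by a fixed factor, even at the right endpoint.

## 1. Introduction and preliminaries

Variational inequalities go back to Stampacchia [10], and many iterative methods have been designed to solve one together with a fixed point problem. This note concerns the method of Qin, Kang, Su and Shang [7].

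Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $A:C\to H$ is called

(a) *$L$-Lipschitz*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in C$;

(b) *relaxed $(\mu,\nu)$-cocoercive*, where $\mu,\nu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge-\mu\|Ax-Ay\|^2+\nu\|x-y\|^2,\qquad\forall x,y\in C.$$

We write $VI(C,A)$ for the set of $p\in C$ such that
$$\langle Ap,x-p\rangle\ge0,\qquad\forall x\in C.\tag{1.1}$$

A mapping $T:C\to C$, with fixed point set $F(T)$, is called

(1) *nonexpansive* if it is $1$-Lipschitz, and a *contraction* if it is $\alpha$-Lipschitz for some $\alpha<1$;

(2) a *$k$-strict pseudocontraction* [4], where $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad\forall x,y\in C.$$

For nonexpansive $T$ and cocoercive $A$, Takahashi and Toyoda [11] approximated a point of $F(T)\cap VI(C,A)$ weakly, and Iiduka and Takahashi [5] did so strongly. Building on Moudafi's viscosity method [6], Qin, Kang, Su and Shang [7] studied the scheme
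$$
x_1\in C,\qquad
\begin{cases}
z_n=\omega_nx_n+(1-\omega_n)P_C(x_n-t_nAx_n),\\
y_n=\delta_nSx_n+(1-\delta_n)z_n,\\
x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n,\qquad n\ge1.
\end{cases}\tag{1.2}
$$
Here $A$ is $L$-Lipschitz and relaxed $(\mu,\nu)$-cocoercive, $f:C\to C$ is a contraction, $T$ is a $k$-strict pseudocontraction, and $S=kI+(1-k)T$. The weights $\alpha_n,\beta_n,\gamma_n,\delta_n,\omega_n$ lie in $(0,1)$. They assume that $\mathcal F=F(T)\cap VI(C,A)\neq\emptyset$ and that

- (C1) $\alpha_n+\beta_n+\gamma_n=1$;
- (C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C3) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (C4) $0<t\le t_n\le2(\nu-\mu L^2)/L^2$ for a constant $t$;
- (C5) $|t_{n+1}-t_n|\to0$;
- (C6) $\{\delta_n\}$ and $\{\omega_n\}$ have limits in $(0,1)$.

Their main result [7, Theorem 2.1] states that $\{x_n\}$ converges strongly to the point $\bar x\in\mathcal F$ with $\bar x=P_{\mathcal F}f(\bar x)$, and that $\langle f(\bar x)-\bar x,\bar x-x\rangle\le0$ for all $x\in\mathcal F$. The limit in (C5) is printed there as $1$, although their argument needs $0$. We do not use (C5), so our proof covers both readings.

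The proof in [7] first establishes boundedness and then obtains $\|x_{n+1}-x_n\|\to0$ from Suzuki's lemma. It identifies weak cluster points by Bruck's lemma and the demiclosedness principle, and ends with Xu's lemma on sequences.

The closest earlier simplifications concern related schemes. Saeidi [8] observed that $VI(C,A)$ is a singleton when $\nu>\mu L^2$, because $P_C(I-sA)$ is a contraction for $0<s<2(\nu-\mu L^2)/L^2$. For strongly monotone mappings, Verma [12] had proved convergence of averaged projection methods on the corresponding open interval. Agarwal, Soori and O'Regan [1] (see also [9]) shortened several convergence proofs by deducing $x_n\to p$ from $\|Ax_n-Ap\|\to0$. They keep the part of each original proof that leads to the latter relation.

In this paper we obtain the theorem of [7] from a single recursion,
$$\|x_{n+1}-p\|\le(1-c)\|x_n-p\|+\alpha_n\|f(p)-p\|,\qquad 0<c<1.$$
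We need no preliminary boundedness or asymptotic regularity, no weak convergence, and none of the four tools named above. The one obstacle is that (C4) includes the right endpoint, where $P_C(I-t_nA)$ need not be a contraction (Remark 2.1). We show that the averaging in $z_n$ removes it. The computation combines the projection inequality with the completion of a square. This is a standard device, used for example by Boţ and Csetnek [3] for continuous forward–backward dynamics.

The only result we quote is the textbook characterization of the projection.

**Lemma 1.1** (see [2, Chapter 3]). *For all $y\in H$ and $p\in C$, we have $\langle y-P_Cy,\,P_Cy-p\rangle\ge0$.*

The next fact is known [4, 13]. We include its proof.

**Lemma 1.2.** *Let $T:C\to C$ be a $k$-strict pseudocontraction and let $S=kI+(1-k)T$. Then $\|Sx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in F(T)$.*

*Proof.* Put $u=x-p$ and $e=x-Tx$. The definition gives $\|u-e\|^2\le\|u\|^2+k\|e\|^2$, that is, $(1-k)\|e\|^2\le2\langle u,e\rangle$. Since $Sx-p=u-(1-k)e$,
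$$\|Sx-p\|^2=\|u\|^2-(1-k)\big[2\langle u,e\rangle-(1-k)\|e\|^2\big]\le\|u\|^2.\qquad\square$$

## 2. Main results

Conditions (C1)–(C4) and (C6) imply conditions (a)–(e) below, and contractions are nonexpansive. The following statement therefore contains [7, Theorem 2.1].

**Theorem 2.1.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:C\to H$ be $L$-Lipschitz and relaxed $(\mu,\nu)$-cocoercive. Let $f:C\to C$ be nonexpansive, let $T:C\to C$ be a $k$-strict pseudocontraction, and put $S=kI+(1-k)T$. Suppose that $\mathcal F=F(T)\cap VI(C,A)\ne\emptyset$. Define $\{x_n\}$ by (1.2), where $\alpha_n,\beta_n,\gamma_n,\delta_n,\omega_n\in(0,1)$ and*

- (a) *$\alpha_n+\beta_n+\gamma_n=1$ for all $n$;*
- (b) *$\limsup\beta_n<1$;*
- (c) *$\alpha_n\to0$;*
- (d) *$0<t\le t_n\le2(\nu-\mu L^2)/L^2$ for all $n$, where $t$ is a constant;*
- (e) *$\limsup\delta_n<1$ and $0<\liminf\omega_n\le\limsup\omega_n<1$.*

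*Then $\mathcal F$ consists of one point $\bar x$, and $x_n\to\bar x$ strongly. In particular, $\bar x=P_{\mathcal F}f(\bar x)$ and $\langle f(\bar x)-\bar x,\bar x-x\rangle=0$ for all $x\in\mathcal F$.*

*Proof.* Fix $p\in\mathcal F$. Put $r_n=\|x_n-p\|$ and $\eta=\nu-\mu L^2$, which is positive by (d).

First, we estimate $\|z_n-p\|$. For a given $n$, write
$$u=x_n-p,\qquad w=t_n(Ax_n-Ap),\qquad d=x_n-P_C(x_n-t_nAx_n).$$
The two hypotheses on $A$, together with (d), give
$$\langle u,w\rangle\ge t_n\eta\,r_n^2,\qquad\|w\|^2\le t_n^2L^2r_n^2\le2t_n\eta\,r_n^2.\tag{2.1}$$
Since $u-d=P_C(x_n-t_nAx_n)-p$, Lemma 1.1 gives $\langle d-t_nAx_n,u-d\rangle\ge0$, and (1.1) gives $\langle t_nAp,u-d\rangle\ge0$. Adding these yields $\langle d-w,u-d\rangle\ge0$, that is,
$$\langle u,d\rangle\ge\langle u,w\rangle-\langle w,d\rangle+\|d\|^2.\tag{2.2}$$
Now $z_n-p=u-(1-\omega_n)d$. We expand the norm, apply (2.2), complete the square in $d$, and apply (2.1):
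$$
\begin{aligned}
\|z_n-p\|^2
&\le r_n^2-(1-\omega_n)\big[2\langle u,w\rangle-2\langle w,d\rangle+(1+\omega_n)\|d\|^2\big]\\
&\le r_n^2-(1-\omega_n)\Big[2\langle u,w\rangle-\frac{\|w\|^2}{1+\omega_n}\Big]\\
&\le\Big[1-2t_n\eta\,\frac{\omega_n(1-\omega_n)}{1+\omega_n}\Big]r_n^2 .
\end{aligned}
$$
By (d) and (e), there is therefore a constant $q\in(0,1)$ such that $\|z_n-p\|\le q\,r_n$ for all $n$.

Next, put $M=\|f(p)-p\|$ and $c=(1-q)\inf_n\gamma_n(1-\delta_n)$. By (a)–(c) and (e), we have $0<c<1$. Since $\|f(x_n)-p\|\le r_n+M$, and $\|Sx_n-p\|\le r_n$ by Lemma 1.2, the triangle inequality gives
$$
r_{n+1}\le\alpha_n(r_n+M)+\beta_nr_n+\gamma_n\big[\delta_n+(1-\delta_n)q\big]r_n\le(1-c)r_n+M\alpha_n.\tag{2.3}
$$

Finally, let $\varepsilon>0$. For all large $n$ we have $M\alpha_n\le c\varepsilon$, and so $r_{n+1}-\varepsilon\le(1-c)(r_n-\varepsilon)$. Hence $\limsup r_n\le\varepsilon$, which proves that $x_n\to p$. The point $p\in\mathcal F$ was arbitrary and limits are unique, so $\mathcal F=\{p\}$. The remaining assertions follow at once. $\square$

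Iterating (2.3) gives an error estimate.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.1, and with $c\in(0,1)$ as in its proof,*
$$\|x_{n+1}-\bar x\|\le(1-c)^n\|x_1-\bar x\|+\|f(\bar x)-\bar x\|\sum_{j=1}^n(1-c)^{n-j}\alpha_j,\qquad\forall n\ge1.$$

Taking $k=0$ gives the next statement. It contains [7, Corollary 2.1] and, for $T=I$ and constant $\delta_n,\omega_n$, also [7, Corollary 2.2].

**Corollary 2.2.** *Let $C$, $A$, $f$ and the control sequences be as in Theorem 2.1. Let $T:C\to C$ be nonexpansive with $F(T)\cap VI(C,A)\ne\emptyset$. Then the sequence (1.2) with $S=T$ converges strongly to the only point of $F(T)\cap VI(C,A)$.*

**Remark 2.1.** The usual contraction estimate for $P_C(I-t_nA)$ does not cover all of (d). Take $H=C=\mathbb R$, $A=I$, $L=\mu=1$ and $\nu=2$. Then $t_n=2$ is admissible, and $P_C(I-t_nA)=-I$ is an isometry. In the proof above, the strict decrease at this endpoint comes from the factor $1/(1+\omega_n)<1$ in front of $\|w\|^2$.

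**Remark 2.2.** The iteration in [7, Corollary 2.3] does not involve $A$. That statement is not a special case of the main theorem of [7], since $A=0$ is not relaxed $(\mu,\nu)$-cocoercive when $C$ has more than one point. We make no claim about it here.

## References

[1] R. P. Agarwal, E. Soori, D. O'Regan, *A simple proof for the algorithms of relaxed $(u,v)$-cocoercive mappings and $\alpha$-inverse strongly monotone mappings*, Int. J. Nonlinear Anal. Appl. **12** (2021), no. 2, 327–333; arXiv:1802.02726.

[2] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York, 2011.

[3] R. I. Boţ, E. R. Csetnek, *Convergence rates for forward-backward dynamical systems associated with strongly monotone inclusions*, J. Math. Anal. Appl. **457** (2018), 1135–1152; arXiv:1504.01863.

[4] F. E. Browder, W. V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl. **20** (1967), 197–228.

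[5] H. Iiduka, W. Takahashi, *Strong convergence theorems for nonexpansive mappings and inverse-strongly monotone mappings*, Nonlinear Anal. **61** (2005), 341–350.

[6] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[7] X. Qin, S. M. Kang, Y. Su, M. Shang, *Strong convergence of an iterative method for variational inequality problems and fixed point problems*, Arch. Math. (Brno) **45** (2009), 147–158.

[8] S. Saeidi, *Comments on relaxed $(\gamma,r)$-cocoercive mappings*, arXiv:0909.4291 (2009).

[9] E. Soori, D. O'Regan, R. P. Agarwal, *A simple proof for Imnang's algorithms*, J. Inequal. Appl. **2022**, Article 165; arXiv:1907.08648.

[10] G. Stampacchia, *Formes bilinéaires coercitives sur les ensembles convexes*, C. R. Acad. Sci. Paris **258** (1964), 4413–4416.

[11] W. Takahashi, M. Toyoda, *Weak convergence theorems for nonexpansive mappings and monotone mappings*, J. Optim. Theory Appl. **118** (2003), 417–428.

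[12] R. U. Verma, *General convergence analysis for two-step projection methods and applications to variational problems*, Appl. Math. Lett. **18** (2005), 1286–1292.

[13] H. Zhou, *Convergence theorems of fixed points for $\kappa$-strict pseudo-contractions in Hilbert spaces*, Nonlinear Anal. **69** (2008), 456–462.
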